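\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}[1][]{\par\smallskip\noindent{\em Proof#1:\ }}
  {\hfill\rule{2mm}{2mm}\par\smallskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\density}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trn}[1]{\left\|#1\right\|_{\rm t}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\enc}{\mathcal{E}}
\newcommand{\eqcc}{\tilde{Q}}

\begin{document}

\title{\Large\bf An Optimal Round Hierarchy for Quantum Communication}
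\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klauck, Nayak, Ta-Shma and Zuckerman showed that quantum protocols with
$k$ messages can be exponentially more expensive than classical
protocols with $k+1$ messages. On $N$-bit inputs their main theorem
gives a lower bound of $\Omega(N^{1/(k+1)})$ for constant~$k$. The best
later bound known to us is $\Omega(N/(k^4\log N))$.

We determine how large the gap can be, in the same model, where message
lengths are fixed in advance. For every $k=o(N/\log N)$ we give an
explicit total function that has a deterministic protocol with $k+1$
messages of $O(\log N)$ bits each. Every bounded error quantum protocol
for it with $k$ messages needs $(1-o(1))N$ qubits without prior
entanglement, and $(\frac12-o(1))N$ qubits with it. Both bounds match
the cost of sending an entire input, and the range of~$k$ is optimal.
For $k=N^{o(1)}$ the classical messages have $(1+o(1))\log N$ bits,
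which is optimal too. We also raise the quantum lower bound for Pointer
Jumping, with $k\le n$ messages and the wrong player starting, from
$\Omega(n/k^4)$ to $\Omega(n/k^2+k)$, even with prior entanglement.

Both results come from a local transition inequality that loses no
constant factor from one round to the next.
\end{abstract}

\section{Introduction}

Some communication problems are easy only if the players may take turns
often enough. The standard example is Pointer Jumping~\cite{PS84,NW93}.
Alice and Bob each hold $n$ pointers into the other's vertices, and they
must follow a path of $k+1$ pointers. If the owner of the first pointer
starts, $k$ messages of $\log n$ bits suffice. If the other player
starts, the speaker never knows which of his pointers is needed next.

Klauck, Nayak, Ta-Shma and Zuckerman~\cite{KNTZ} proved that quantum
messages do not remove this obstacle. For constant~$k$, their main
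theorem gives a problem on $N$-bit inputs that costs $O(\log N)$ bits
with $k+1$ messages and $\Omega(N^{1/(k+1)})$ qubits with $k$ messages.
For Pointer Jumping they obtained the bound $n/2^{O(k)}-k\log n$. Jain,
Radhakrishnan and Sen~\cite{JRS02} improved the latter to
$\Omega(n/k^4)$. In terms of the input length this is
$\Omega(N/(k^4\log N))$, and it separates $k$ messages from $k+1$ for
$k$ up to about~$N^{1/5}$. To our knowledge it is the strongest such
separation against quantum protocols so far.

These bounds are sublinear, and they weaken as $k$ grows. For Pointer
Jumping some weakening is unavoidable, since even a classical protocol
can save a message using $O((n/k+k)\log n)$ bits~\cite{NW93}. Does one
message always matter little when there are many? Or can its loss force
quantum players to send a whole input? We show that it can.

\subsection*{Our Separation Results}

We use the model of Ref.~\cite{KNTZ}, in which the length of each
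message is fixed in advance. We prove:

\begin{theorem}
\label{thm:main}
For all sufficiently large $N$ and all $1\le k<N$ there is an explicit
total function $F:\bits^N\times\bits^N\to\bits$ with the following
properties.
\begin{enumerate}
\item A deterministic protocol computes $F$ with $k+1$ messages, each of
$\log N+O(\log k+\log\log N)$ bits.
\item Every quantum protocol that computes $F$ with $k$ messages and
error at most $1/3$, even on average over uniform inputs, uses at least
$$
N-O(k\log N+N/\log N)
$$
qubits if there is no prior entanglement, and at least
$N/2-O(k\log N+N/\log N)$ qubits if there is.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Section~\ref{sec:problem} gives a more precise version, which also
covers advantage as small as~$1/N$. The theorem is tight in three
respects. First, a single message of $N$ bits, or of $\lceil N/2\rceil$
qubits with entanglement~\cite{BW92}, computes any function. So for
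$k=o(N/\log N)$ the lower bounds are optimal up to a factor $1+o(1)$.
Second, such a gap requires classical messages of
$\log N-\log\log N-O(1)$ bits. Third, once $k=\Omega(N/\log N)$, a
message can be removed from any deterministic protocol at the price of a
constant factor. The last two points are shown in
Section~\ref{sec:limits}.

Since the theorem is this tight, we can prescribe the whole trade-off
between messages and communication.

\begin{corollary}
\label{cor:profile}
Let $N=c_1\ge c_2\ge\dots\ge c_J$ be integers with $J\log N=o(c_J)$ as
$N\to\infty$. There is a total function such that, for all $j\le J$ at
once, its deterministic and its bounded error quantum complexity with
$j$ messages are both $(1+o(1))c_j$. With prior entanglement its quantum
complexity is $(\frac12+o(1))c_j$.
\end{corollary}

Next we return to Pointer Jumping. Let $f_k$ be this function with path
length $k+1$ and $n$ vertices on each side, as defined in
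Section~\ref{sec:pj}.

\begin{theorem}
\label{thm:pj}
Let $n\ge2$ be a power of two and let $1\le k\le n$. Every quantum
protocol for $f_k$ with $k$ messages and worst case error at most $1/3$,
in which the wrong player starts, uses $\Omega(n/k^2+k)$ qubits. This
holds even with prior entanglement.
\end{theorem}

Unlike Theorem~\ref{thm:main}, this bound is not known to be tight. Its
first term is a factor of about $k$ below the best upper bound.

Our proofs follow the plan of Ref.~\cite{KNTZ}: we track what the player
about to speak knows about the next pointer. There, each round passes
from the real state to an ideal one and then back, which doubles the
distance accumulated so far. We use a distance whose smallness is
witnessed by a linear contraction on one player's qubits. This
contraction commutes with whatever the other player does, so the way
back is unnecessary and the errors only add.

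Section~\ref{sec:background} collects the information theory we need,
and Section~\ref{sec:deviation} proves the new inequality.
Section~\ref{sec:model} fixes the model. Section~\ref{sec:hierarchy}
contains the hierarchy and the proof of its optimality, and
Section~\ref{sec:pj} treats Pointer Jumping.

\subsection*{Related Results}

Our hard function is an instance of {\em alternating extraction}, due to
Dziembowski and Pietrzak~\cite{DP07}. They used it to obtain functions
that are hard for classical protocols with one round too few. Boddu,
Jain and Kapshikar~\cite{BJK21} analyzed alternating extraction with
quantum side information by means of Uhlmann's theorem. Their step, like
that of Ref.~\cite{KNTZ}, loses a constant factor. Repeating such a step
$k$ times calls for extractor error $2^{-\Omega(k)}$, and hence for
messages of $\Omega(k)$ bits.

Our extractor is Trevisan's~\cite{Tre01}, with most of the seed shared
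by all output bits so that the seed stays short. Its analysis follows
De, Portmann, Vidick and Renner~\cite{DPVR12}, and we include it for the
sake of the parameters.

Ref.~\cite{KNTZ} also derives a bounded round lower bound for Set
Disjointness. That question was settled up to logarithmic factors by
Braverman {\em et al.}~\cite{BGKMT18} and up to constant factors by Yao
and Zhou~\cite{YZ26}, and we do not pursue it.

\section{Information Theory Background}
\label{sec:background}

Logarithms are to base two, and Hilbert spaces have finite dimension.
Vectors need not be normalized. We write $\pi$ for the uniform
distribution on a classical register. See Ref.~\cite{NC00} for the
standard properties of the von Neumann entropy $S(\cdot)$, the
conditional entropy $S(Y|E)=S(YE)-S(E)$, and the relative entropy
$S(\cdot\|\cdot)$.

\subsection{Trace Norm And Hellinger Distance}

The trace norm $\trn{H}$ is the sum of the singular values of~$H$. For
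positive semidefinite $\rho,\sigma$ the {\em Hellinger distance\/} is
given by
$$
h^2(\rho,\sigma)\;=\;\tfrac12(\Tr\rho+\Tr\sigma)
-\trn{\sqrt\rho\sqrt\sigma}.
$$
Note that $h^2$ is additive over the blocks of block diagonal operators.

\begin{fact}[Refs.~\cite{FG99} and~\cite{KNTZ}, respectively]
\label{fact:h}
For density matrices $\rho,\sigma$ we have
$2h^2(\rho,\sigma)\le\trn{\rho-\sigma}$ and
$2h^2(\rho,\sigma)\le(\ln2)\,S(\rho\|\sigma)$.
\end{fact}

\begin{fact}[Uhlmann~\cite{Uhl76}]
\label{fact:uhlmann}
Let the vectors $\phi,\phi'\in A\otimes B$ have reduced operators
$\rho,\rho'$ on~$B$. There is a unitary $U$ on $A$ with
$\norm{U\phi-\phi'}^2=2h^2(\rho,\rho')$.
\end{fact}

We also use that the probabilities of a measurement outcome on unit
vectors $\phi,\phi'$ differ by at most
$\sqrt{1-|\langle\phi|\phi'\rangle|^2}$.

\subsection{Encodings And Their Entropy}

An {\em encoding\/} of a finite set $\Y$ in a register $E$ is a family
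$\{\rho_y\}_{y\in\Y}$ of positive semidefinite operators on $E$ of total
trace one. It describes the state $\sum_y\density{y}\otimes\rho_y$
of~$YE$. We call it {\em $g$-bounded\/} if there is an operator $\tau$
with $\Tr\tau\le g$ and $\rho_y\le\tau$ for all~$y$. In other words, $Y$
has conditional min-entropy at least $\log(1/g)$~\cite{Ren05}. The next
two lemmas are standard.

\begin{lemma}
\label{lem:entropy}
A $g$-bounded encoding has $S(Y|E)\ge\log(1/g)$.
\end{lemma}

\begin{pf}
Let $\rho=\sum_y\rho_y$. The logarithm is operator monotone, so
$S(YE)=-\sum_y\Tr\rho_y\log\rho_y\ge-\Tr\rho\log\tau$. The last quantity
is at least $S(\rho)-\log\Tr\tau$, because
$S(\rho\,\|\,\tau/\Tr\tau)\ge0$.
\end{pf}

A list of vectors $a\in\bits^N$ is {\em $\beta$-biased\/} if
$|\E_a(-1)^{a\cdot w}|\le\beta$ for every $w\ne0$. The following is a
one bit form of the leftover hash lemma~\cite{Ren05,KT08,TSSR11}.

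\begin{lemma}
\label{lem:onebit}
For a $g$-bounded encoding of $\bits^N$ and a $\beta$-biased list,
$$
\E_a\Big\|\sum_y(-1)^{a\cdot y}\rho_y\Big\|_{\rm t}
\;\le\;\sqrt{g+\beta}.
$$
\end{lemma}

\begin{pf}
Let $\rho=\sum_y\rho_y$, with inverses taken on its support, and let
$H_a=\sum_y(-1)^{a\cdot y}\rho_y$. Put
$M_y=\rho^{-1/2}\rho_y\rho^{-1/2}$. By H\"older's inequality with
exponents $4,2,4$,
$$
\trn{H_a}^2\;\le\;\big\|\rho^{-1/4}H_a\rho^{-1/4}\big\|_2^2
\;=\;\sum_{y,y'}(-1)^{a\cdot(y\oplus y')}\Tr(M_y\rho_{y'}).
$$
The $M_y$ form a measurement on the support of~$\rho$. So the numbers
$\Tr(M_y\rho_{y'})$ are nonnegative and sum to one, and those with
$y=y'$ sum to at most $\sum_y\Tr(M_y\tau)\le g$. Hence
$\E_a\trn{H_a}^2\le g+\beta$, and Jensen's inequality finishes the
proof.
\end{pf}

\section{Branch Deviation And Lossless Local Transitions}
\label{sec:deviation}

\subsection{Branch Deviation}

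A measurement by Alice splits a shared state into branches. If she can
make all the branches equal by local unitaries, then the outcome is
uniform and hidden from Bob. We measure how close she can come.

\begin{definition}
Let $\psi\in A\otimes B$, and let $Z=\{P_z\}$ be a projective
measurement on $A$ with $n$ outcomes, where $P_z=0$ is allowed. The
{\em branch deviation\/} is
$$
\Delta(Z;\psi)\;=\;\min\Big(\sum_z\norm{U_zP_z\psi-\phi}^2\Big)^{1/2},
$$
where the minimum is over all unitaries $U_z$ on $A$ and all vectors
$\phi\in A\otimes B$. For a measurement on $B$, the roles of $A$ and $B$
are exchanged.
\end{definition}

For a unit vector and large enough $A$, the quantity $1-\Delta^2$ is the
fidelity that characterizes conditional max-entropy~\cite{KRS09}. What
we need is the following operator form. Given the $U_z$, put
$$
K=\frac1{\sqrt n}\sum_zU_zP_z,\qquad R=(\Id-K^\dagger K)^{1/2}.
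$$
Since $KK^\dagger=\frac1n\sum_zU_zP_zU_z^\dagger\le\Id$, both $K$ and
$R$ are contractions on~$A$. We call any such $R$ a {\em witness\/}
for~$Z$. The best choice of $\phi$ is the mean $K\psi/\sqrt n$ of the
vectors $U_zP_z\psi$, and
\begin{equation}
\label{eqn:variance}
\sum_z\Big\|U_zP_z\psi-\frac{K\psi}{\sqrt n}\Big\|^2
\;=\;\norm\psi^2-\norm{K\psi}^2\;=\;\norm{R\psi}^2.
\end{equation}
Thus $\Delta(Z;\psi)$ is the minimum of $\norm{R\psi}$ over all
witnesses. The set of witnesses does not depend on~$\psi$.

\begin{lemma}
\label{lem:props}
Let $Z$ be a projective measurement on~$A$.
\begin{enumerate}
\item $\Delta(Z;\alpha\psi)=|\alpha|\,\Delta(Z;\psi)$ for every
scalar~$\alpha$.
\item $\Delta(Z;\psi)$ does not increase if a unitary is applied to $B$
and some qubits are then moved from $B$ to~$A$.
\item If $\norm\psi=1$, then
$\Delta^2(Z;\psi)\le2h^2(\rho_{ZB},\pi\otimes\rho_B)$, where $\rho_{ZB}$
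is the joint state of the outcome and~$B$.
\item If $\norm\psi=1$ and $\chi$ is a balanced Boolean function of the
outcome, then a measurement on $B$ predicts $\chi$ with probability at
most $\frac12+\Delta(Z;\psi)$.
\end{enumerate}
\end{lemma}

\begin{pf}
Item 1 is clear. For item 2, a witness commutes with the unitary on $B$,
and it remains a witness when $A$ is enlarged. For item 3, take
$\phi=\psi/\sqrt n$, apply Fact~\ref{fact:uhlmann} to $P_z\psi$ and
$\phi$ for each $z$, and add the results.

For item 4 we may assume $\Delta<1$. Take optimal $U_z$ and consider the
unit vector $\Psi=\sum_z\ket z\otimes U_zP_z\psi$. Measuring its first
register and $B$ gives the true joint distribution of outcome and
prediction. Its distance from the subspace of vectors
$(\sum_z\ket z)\otimes\phi$ is~$\Delta$. So this subspace contains a
unit vector $\Phi$ with $|\langle\Psi|\Phi\rangle|^2=1-\Delta^2$. On
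$\Phi$ the outcome is uniform and independent of $B$, and the prediction
is right with probability~$\frac12$. On $\Psi$ this probability is
larger by at most~$\Delta$.
\end{pf}

\subsection{The Transition Theorem}

Now let Alice's outcome select one of several measurements of Bob's. The
next theorem compares this with a selection made independently and
uniformly at random. Its point is that $\Delta(Z;\psi)$ appears with
coefficient one.

\begin{theorem}[Lossless transition theorem]
\label{thm:transition}
Let $\psi\in A\otimes B$, and let $Z=\{P_z\}$ be a projective
measurement on $A$ with $n$ outcomes. For each $z$, let $W_z$ be a
projective measurement on~$B$. Then
$$
\Big(\sum_z\Delta^2(W_z;P_z\psi)\Big)^{1/2}\;\le\;
\Delta(Z;\psi)+\Big(\frac1n\sum_z\Delta^2(W_z;\psi)\Big)^{1/2}.
$$
\end{theorem}

\begin{pf}
Take unitaries $U_z$ that attain $\Delta(Z;\psi)$. By
equation~(\ref{eqn:variance}) we can write
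$$
U_zP_z\psi=\frac{K\psi}{\sqrt n}+\xi_z,\qquad
\sum_z\norm{\xi_z}^2=\Delta^2(Z;\psi).
$$
Let $R_z$ be a witness for $W_z$ with $\norm{R_z\psi}=\Delta(W_z;\psi)$.
It acts on $B$, so it commutes with $U_z$ and~$K$. As $K$ and $R_z$ are
contractions,
\begin{align*}
\Delta(W_z;P_z\psi)\;&\le\;\norm{R_zP_z\psi}\;=\;\norm{R_zU_zP_z\psi}\\
&\le\;\frac{\norm{KR_z\psi}}{\sqrt n}+\norm{R_z\xi_z}
\;\le\;\frac{\Delta(W_z;\psi)}{\sqrt n}+\norm{\xi_z}.
\end{align*}
Take the Euclidean norm over $z$ and use the triangle inequality.
\end{pf}

\section{The Communication Model}
\label{sec:model}

We use Yao's model~\cite{Yao93} in the form given in Ref.~\cite{KNTZ}.
The players move alternately. A move consists of a unitary on the
player's own qubits, in which the input serves only as a control,
followed by a message. The length of each message is fixed in advance
and may be zero. Measurements are deferred to the end, when the receiver
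of the last message measures an output qubit. Letting the sender of that
message give the result instead saves at most one qubit, since he could
send the result in its place. With {\em prior entanglement}, the work
qubits start in an arbitrary pure state independent of the inputs.

We write $Q^{k,B}_{U,\epsilon}(f)$ for the least number of qubits in a
$k$ message protocol in which Bob starts and which errs with probability
at most $\epsilon$ on uniform inputs. Shared classical coins do not
change this quantity, as they can be fixed. With prior entanglement we
write $\eqcc$ in place of~$Q$. Finally, $D^k(f)$ is the deterministic
complexity with at most $k$ messages and either player starting.

The length of a protocol enters our proofs only through the following
lemma. It is an operator form of bounds due to Nayak and
Salzman~\cite{NS06}.

\begin{lemma}
\label{lem:dominate}
Consider a protocol with $c$ qubits of communication. Let $\lambda=2c$
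if it uses prior entanglement, and $\lambda=c$ otherwise. Start Alice's
input register in the uniform superposition, and let $\rho_{t,y}$ be the
state of all her qubits after $t$ messages when Bob's input is~$y$. Then
there is a density matrix $\sigma_t$ with
$\rho_{t,y}\le2^\lambda\sigma_t$ for all~$y$. The same holds with the
players exchanged.
\end{lemma}

\begin{pf}
With entanglement, we maintain an operator that dominates Alice's state
for every~$y$. At first her state does not depend on $y$, so there is
one of trace one. Her unitaries and messages preserve both domination
and trace, and Bob's unitaries do not affect her state. For a qubit $M$,
averaging over the four Pauli operators on $M$ shows that
$\rho_{AM}\le2\rho_A\otimes\Id_M$. So each qubit she receives multiplies
the trace by at most four.

Without entanglement, we maintain a subspace $\mathcal S$ that contains
the support of her state for every~$y$. At first it has dimension one.
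Her unitaries rotate it. When she receives a qubit we replace it by
$\mathcal S\otimes\mathbb C^2$. When she sends a qubit $M$ we replace it
by the span of $\langle0|_M\,\mathcal S$ and $\langle1|_M\,\mathcal S$.
Its dimension therefore stays at most $2^c$, and we let $\sigma_t$ be
the maximally mixed state on it.
\end{pf}

\section{The Cost Of Losing One Message}
\label{sec:hierarchy}

Section~\ref{sec:problem} defines the hard function and reduces the
lower bound to two lemmas, which are proved in Section~\ref{sec:key}.
Section~\ref{sec:limits} shows that the parameters are optimal, and
Section~\ref{sec:profile} proves Corollary~\ref{cor:profile}.

\subsection{The Communication Problem And Its Complexity}
\label{sec:problem}

Both problems in this paper have the following form.

\begin{definition}[Chain problem]
Let $V=\bits^\ell$ with $\ell\ge1$, and let $\X=\Y$ be a finite set. Let
$G:\X\times V\to V$ be any map, and let $s:\X\to V$ take every value
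equally often. For inputs $x\in\X$ and $y\in\Y$, put $v_1=s(x)$, and for
$t\ge2$ put
$$
v_t=\begin{cases}G(y,v_{t-1})&\text{if $t$ is even,}\\
G(x,v_{t-1})&\text{if $t$ is odd.}\end{cases}
$$
The {\em chain problem of order $k$\/} asks for the XOR of the bits
of~$v_{k+1}$.
\end{definition}

If Alice starts, the players solve it with $k$ messages of $\ell$ bits
by sending $v_1,\dots,v_k$.

We now choose $G$ so that a random pointer stays hidden until almost the
whole input has been sent. Let $N$ be larger than a suitable absolute
constant, let $1\le k\le N$, and let $1/N\le\eta\le1/2$. Set
$$
b=\Big\lceil\frac18\log\frac k\eta+2\log\log N\Big\rceil,\qquad
r=\lfloor\log N\rfloor-3b,\qquad\beta=2^{-35b}.
$$
As $b\le\frac14\log N+2\log\log N+1$, we have $r\ge0$. The construction
has two ingredients.

The first is a $\beta$-biased list. There is an explicit
$(\beta/2)$-biased list in $\bits^N$ of length
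$m_0\le N(2/\beta)^{O(1)}$~\cite{NN93,ABNNR92}. Fix an absolute integer
constant $\kappa\ge1$ for which $2^{r+\kappa b}\ge2m_0/\beta$. We repeat
the list cyclically until it has $2^{r+\kappa b}$ entries. The
incomplete last copy adds at most $\beta/2$ to the bias. We index the
resulting $\beta$-biased list as $a_{i,u}$, with $i\in\bits^r$ and
$u\in\bits^{\kappa b}$.

The second is a design in the sense of Nisan and Wigderson~\cite{NW94}.
Put
$$
\ell\;=\;r+6\kappa^2b\;=\;\log N+O\big(\log(k/\eta)+\log\log N\big).
$$
Then $\ell=O(\log N)$, so $\ell\le\log^2N\le2^b$. We need sets
$I_1,\dots,I_\ell\subseteq[6\kappa^2b]$ of size $\kappa b$, any two of
which share fewer than $b$ points. A random set of this size meets a
fixed one in at least $b$ points with probability at most
$\binom{\kappa b}{b}(6\kappa)^{-b}\le(e/6)^b<2^{-b}$. So the sets can be
chosen greedily.

Write $z\in V$ as $(i,j)$, with $i\in\bits^r$ and
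$j\in\bits^{6\kappa^2b}$. For $y\in\bits^N$, define the $m$'th bit of
$G(y,z)$ by
$$
G(y,(i,j))_m\;=\;a_{i,\,j|_{I_m}}\cdot y\pmod 2.
$$
Let $s(x)$ be the first $\ell$ bits of $x$, and let $F_k$ be the
resulting chain problem of order~$k$. It can be constructed and
evaluated in time polynomial in~$N$.

\begin{theorem}
\label{thm:lb}
For $N,k,\eta$ and $\ell$ as above, and $\epsilon=\frac12-\eta$,
$$
Q^{k,B}_{U,\epsilon}(F_k)\;\ge\;N-k\ell-\frac N{\log N},\qquad
\eqcc^{k,B}_{U,\epsilon}(F_k)\;\ge\;
\frac12\Big(N-k\ell-\frac N{\log N}\Big).
$$
\end{theorem}

\begin{pf}[ (Of Theorem~\ref{thm:main})]
Take $F=F_{k+1}$ with $\eta=1/6$. Following the chain gives the
deterministic protocol. Now consider a quantum protocol with $k$
messages. If Alice starts, put an empty message from Bob in front. If
Bob starts, append a message of one qubit that carries the result.
Either way we get a protocol with $k+1$ messages in which Bob starts,
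and Theorem~\ref{thm:lb} applies.
\end{pf}

To prove Theorem~\ref{thm:lb} we need some notation, which makes sense
for every chain problem. Fix a $k$ message protocol in which Bob starts.
Run it on the uniform superposition of the inputs, and let $\psi_t$ be
the state after $t$ messages. Notice that the sender of message $t$ is
the player whose input determines $v_{t+1}$ from~$v_t$.

For a path $p\in V^j$, the inputs with $(v_1,\dots,v_j)=p$ form a
rectangle $\X_p\times\Y_p$. Here $\X_p$ is defined by the equations for
the odd positions, and $\Y_p$ by those for the even positions. Let $w_p$
be the probability of this rectangle under the uniform distribution, and
let $\Pi_p=\Pi^A_p\otimes\Pi^B_p$ be the projector onto it. This
projector commutes with all moves of the protocol.

For $p\in V^{t-1}$ with $w_p>0$, take the state $\Pi_p\psi_t/\sqrt{w_p}$
and measure the input of the sender of message~$t$. This yields an
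encoding $\enc_{t,p}$ of that input in the qubits of the receiver. For
odd $t$, its operators are $\Pi^A_p\rho_{t,y}\Pi^A_p/(w_p|\Y|)$ for
$y\in\Y_p$, and zero for other~$y$. By Lemma~\ref{lem:dominate} it is
$g_{t,p}$-bounded, where
\begin{equation}
\label{eqn:g}
g_{t,p}\;=\;\frac{2^\lambda\Tr(\Pi^A_p\sigma_t)}{w_p\,|\Y|}.
\end{equation}
For even $t$ the same holds with the players exchanged. Paths with
$w_p=0$ are left out of all sums weighted by~$w_p$.

For an encoding $\enc$ of $Y$ in $E$, we measure what $E$ reveals about
the pointer at a uniformly random place by
$$
\delta(\enc)\;=\;\E_{z\in V}\;
2h^2\big(\rho_{G(Y,z)E},\;\pi\otimes\rho_E\big).
$$
The first lemma says that these quantities control the whole protocol.

\begin{lemma}
\label{lem:chain}
For any chain problem of order $k$, a $k$ message protocol in which Bob
starts is correct on uniform inputs with probability at most
$\frac12+\sum_{t=1}^k\gamma_t$, where
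$$
\gamma_t\;=\;\Big(\sum_{p\in V^{t-1}}w_p\,\delta(\enc_{t,p})\Big)^{1/2}.
$$
\end{lemma}

The second says that they are small for our map~$G$.

\begin{lemma}
\label{lem:extract}
Let $T=\ell\,2^{r+b}$. For the map $G$ defining $F_k$, every $g$-bounded
encoding $\enc$ of $\bits^N$ has
$\delta(\enc)\le\ell\sqrt{2^Tg+\beta}$.
\end{lemma}

We first deduce the theorem from the two lemmas.

\begin{pf}[ (Of Theorem~\ref{thm:lb})]
Take a protocol with error at most $\frac12-\eta$, and let $\lambda$ be
as in Lemma~\ref{lem:dominate}. For each $t\le k$ there are at most
$2^{k\ell}$ paths of length $t-1$. So equation~(\ref{eqn:g}) gives
$\sum_pw_pg_{t,p}\le2^{\lambda+k\ell-N}$. By Lemma~\ref{lem:extract} and
Jensen's inequality,
$$
\gamma_t^2\;\le\;\ell\sqrt{2^{T+\lambda+k\ell-N}+\beta}.
$$
Suppose that $\lambda\le N-k\ell-T-35b$. Since $\ell\le2^b$ and $b>1$,
$$
\gamma_t^2\;\le\;2^b\sqrt{2\cdot2^{-35b}}\;<\;2^{-16b}
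\;\le\;(\eta/k)^2.
$$
By Lemma~\ref{lem:chain} the protocol is then correct with probability
less than $\frac12+\eta$, a contradiction. So
$\lambda>N-k\ell-T-35b$. Finally,
$T\le2^{r+2b}\le N2^{-b}\le N/\log^2N$ and $b=O(\log N)$, so
$T+35b\le N/\log N$. As $\lambda$ is $c$ without entanglement and $2c$
with it, both bounds follow.
\end{pf}

\subsection{The Key Lemmas}
\label{sec:key}

We begin with the induction over the rounds.

\begin{pf}[ (Of Lemma~\ref{lem:chain})]
For $p\in V^j$, let $Z_p$ be the measurement that computes the pointer
following~$p$. It measures $s(x)$ if $j=0$, it measures $G(y,p_j)$ if
$j$ is odd, and it measures $G(x,p_j)$ otherwise. Its projectors satisfy
$P_z\Pi_p=\Pi_{pz}$. Define
$$
d_t\;=\;\Big(\sum_{p\in V^t}\Delta^2(Z_p;\Pi_p\psi_t)\Big)^{1/2},
$$
where the qubits are divided between the players as they are after
message~$t$. At the start, $s(x)$ is uniform and independent of Bob's
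qubits. So $d_0=0$ by item~3 of Lemma~\ref{lem:props}.

Let $1\le t\le k$, and let $p\in V^{t-1}$ have $w_p>0$. The measurement
$Z_p$ belongs to the receiver of message $t$, and the measurements
$Z_{pz}$ belong to its sender. The sender's move takes $\Pi_p\psi_{t-1}$
to $\Pi_p\psi_t$. Hence, by item~2,
$$
\Delta(Z_p;\Pi_p\psi_t)\;\le\;\Delta(Z_p;\Pi_p\psi_{t-1}).
$$
By items 1 and 3,
$$
\E_z\,\Delta^2(Z_{pz};\Pi_p\psi_t)\;\le\;w_p\,\delta(\enc_{t,p}).
$$
Theorem~\ref{thm:transition}, applied to the vector $\Pi_p\psi_t$, now
gives
$$
\Big(\sum_z\Delta^2(Z_{pz};\Pi_{pz}\psi_t)\Big)^{1/2}\;\le\;
\Delta(Z_p;\Pi_p\psi_{t-1})+\sqrt{w_p\,\delta(\enc_{t,p})}.
$$
Taking the Euclidean norm over $p$, we get $d_t\le d_{t-1}+\gamma_t$.
Therefore $d_k\le\sum_t\gamma_t$.

The output comes from the receiver of message $k$, while for $p\in V^k$
the measurement $Z_p$ belongs to the other player. The correct answer is
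a balanced function of its outcome. We condition on $p$ and apply
item~4. The success probability is at most
$$
\sum_{p\in V^k}w_p\Big(\frac12+
\frac{\Delta(Z_p;\Pi_p\psi_k)}{\sqrt{w_p}}\Big)\;\le\;\frac12+d_k,
$$
by the Cauchy--Schwarz inequality.
\end{pf}

For the second lemma we treat the bits of a pointer one at a time. The
design ensures that the earlier bits can be read off a short table,
which we then hand to the holder of the encoding.

\begin{pf}[ (Of Lemma~\ref{lem:extract})]
Let $\enc=\{\rho_y\}$ be dominated by $\tau$, with $\Tr\tau\le g$. By
Fact~\ref{fact:h} it suffices to bound the average trace distance. For a
fixed $z$, replace the bits of $G(Y,z)$ by independent uniform bits,
from the last to the first. The triangle inequality gives
\begin{equation}
\label{eqn:hybrid}
\trn{\rho_{G(Y,z)E}-\pi\otimes\rho_E}\;\le\;
\sum_{m=1}^\ell\;\sum_{\alpha\in\bits^{m-1}}
\Big\|\sum_{y:\,G(y,z)_{<m}=\alpha}(-1)^{G(y,z)_m}\rho_y\Big\|_{\rm t}.
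\end{equation}
Fix $m$, write $z=(i,j)$, and fix the bits of $j$ outside~$I_m$. What
remains of $z$ is the uniformly random pair $(i,u)$, where $u=j|_{I_m}$.

For $m'<m$, the bit $G(y,z)_{m'}$ depends on this pair only through $i$
and fewer than $b$ bits of~$u$. As a function of $(i,u)$ it is thus
given by a table of at most $2^{r+b}$ bits, determined by~$y$. Let
$\theta(y)\in\bits^T$ be the concatenation of these $m-1$ tables, padded
with zeros, and put
$$
\rho'_y\;=\;\density{\theta(y)}\otimes\rho_y.
$$
This encoding does not depend on $(i,u)$. It is dominated by
$\Id\otimes\tau$, so it is $2^Tg$-bounded.

For each $(i,u)$, the string $\theta(y)$ determines $G(y,z)_{<m}$. By
the triangle inequality, the $m$'th term of~(\ref{eqn:hybrid}) is
therefore at most
$$
\sum_{\theta}\Big\|\sum_{y:\,\theta(y)=\theta}
(-1)^{a_{i,u}\cdot y}\rho_y\Big\|_{\rm t}
\;=\;\Big\|\sum_y(-1)^{a_{i,u}\cdot y}\rho'_y\Big\|_{\rm t}.
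$$
By Lemma~\ref{lem:onebit}, the average of this over $(i,u)$ is at most
$\sqrt{2^Tg+\beta}$. Averaging over the fixed bits and summing over $m$
proves the lemma.
\end{pf}

\subsection{The Limits Of A Separation}
\label{sec:limits}

A player can avoid waiting for a short message by answering all its
possible values. This folklore observation limits every separation of
the kind in Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:table}
Let $f$ have a deterministic protocol with messages of lengths
$\ell_1,\dots,\ell_{k+1}$ and total length~$L$. Then
$D^k(f)\le L+2^{\ell_i}\ell_{i+1}$ for every $1\le i\le k$.
\end{proposition}

\begin{pf}
The receiver of message $i$ prepares a table of his replies to all its
$2^{\ell_i}$ values. He attaches the table to message $i-1$, or sends it
as the opening message if $i=1$. The other player can then compute both
message $i$ and message $i+1$. If $i=k$ she outputs the result.
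Otherwise she attaches message $i$ to message $i+2$, and the protocol
goes on as before. At most $k$ messages remain.
\end{pf}

Suppose that losing a message at least doubles the cost, that is,
$D^k(f)\ge2L>0$. This is the case whenever quantum protocols with $k$
messages need $2L$ qubits. Then for all $i\le k$,
\begin{equation}
\label{eqn:limit}
2^{\ell_i+\ell_{i+1}}\;\ge\;2^{\ell_i}\ell_{i+1}
\;\ge\;D^k(f)/2\;\ge\;L.
\end{equation}
If $D^k(f)=\Omega(N)$, it follows that the longest message has at least
$\log N-\log\log N-O(1)$ bits, and that $L\ge\frac k2(\log N-O(1))$. So
the message length in Theorem~\ref{thm:main} is optimal up to a factor
$1+o(1)$ when $k=N^{o(1)}$, and up to a constant factor in general.

Inequality~(\ref{eqn:limit}) also forces $\ell_{i+1}\ge1$ for all
$i\le k$. Hence $L\ge k$, and then $2L\ge k\log L\ge k\log k$. Since
$D^k(f)\le N$, for $k\ge2$ the ratio $D^k(f)/L$ is at most
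$2N/(k\log k)$. An unbounded ratio thus requires $k=o(N/\log N)$, which
is the range in which Theorem~\ref{thm:main} provides one.

\subsection{Prescribed Trade-Offs}
\label{sec:profile}

\begin{pf}[ (Of Corollary~\ref{cor:profile})]
For $i\le J$, let $F^{(i)}$ be the function of Theorem~\ref{thm:main}
with input length $c_i$ and $k=i$. Alice gets $i\in[J]$ and
$x\in\bits^N$, and Bob gets $y\in\bits^N$. They must evaluate $F^{(i)}$
on the first $c_i$ bits of their strings.

Consider protocols with $j$ messages. Fixing $i=j$ gives the lower
bounds, because $j\log c_j+c_j/\log c_j=o(c_j)$. For the upper bound,
Alice starts and announces~$i$. If $i\ge j$ she also sends her
$c_i\le c_j$ relevant bits. If $i<j$ the players follow the chain, which
takes $i+1\le j$ messages. Any later messages carry the result. After
padding, the first message has $c_j+O(\log N)$ bits and every other
message has $O(\log N)$ bits, for a total of $(1+o(1))c_j$. With
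entanglement, superdense coding halves the first message.
\end{pf}

\section{The Pointer Jumping Function}
\label{sec:pj}

\begin{definition}[Pointer Jumping]
Let $V=\bits^\ell$ and $n=2^\ell$, and fix $v_0\in V$. Alice and Bob
hold functions $x,y:V\to V$. The function $f_k$ is the chain problem of
order $k$ with $s(x)=x(v_0)$ and $G(x,v)=x(v)$.
\end{definition}

This is the function $f_k$ of Ref.~\cite{KNTZ}, with the vertices on
both sides named by~$V$. Bob is the wrong player to start.

\subsection{Previous Work}

For randomized protocols with $k$ messages and the wrong player
starting, Nisan and Wigderson~\cite{NW93} proved a lower bound of
$\Omega(n/k^2-k\log n)$. Yehudayoff~\cite{Yeh20} raised it to
$\Omega(n/k-k\log n)$, and Mao, Yang and Zhang~\cite{MYZ25} to
$\Omega(n/k+k)$. This is within a logarithmic factor of the upper bounds
of Refs.~\cite{NW93,KNTZ}. The quantum bounds were $n/2^{O(k)}-k\log n$
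with prior entanglement~\cite{KNTZ}, and $\Omega(n/k^4)$~\cite{JRS02}.
According to Ref.~\cite{KNTZ}, the latter appears to be restricted to
protocols without prior entanglement.

\subsection{A New Lower Bound On The Quantum Complexity}

Here a random pointer is hidden for a simpler reason than in
Section~\ref{sec:hierarchy}: the information in the messages is spread
over $n$ independent pointers. Only those already on the path need
separate treatment.

\begin{theorem}
\label{thm:pj-lb}
A protocol for $f_k$ with $k$ messages and $c$ qubits, in which Bob
starts, is correct on uniform inputs with probability at most
$\frac12+k\sqrt{(2c+k)/n}$. This holds even with prior entanglement.
\end{theorem}

\begin{pf}
By Lemma~\ref{lem:chain} it is enough to show that
$\gamma_t^2\le(2c+k)/n$. We treat odd $t$; for even $t$ exchange the
players. Fix $p\in V^{t-1}$ with $w_p>0$. The path $p$ determines Bob's
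function on a set $V_p$ of at most $k/2$ vertices, and
$|\Y_p|=n^{n-|V_p|}$. In the encoding $\enc_{t,p}$, subadditivity of
conditional entropy, Lemma~\ref{lem:entropy} and equation~(\ref{eqn:g})
give
\begin{align*}
\sum_{z\notin V_p}\big(\log n-S(Y(z)|E)\big)
\;&\le\;\log|\Y_p|-S(Y|E)\\
&\le\;\log\big(|\Y_p|\,g_{t,p}\big)\;\le\;2c+\log\frac{q_p}{w_p},
\end{align*}
where $q_p=\Tr(\Pi^A_p\sigma_t)\,|\Y_p|/|\Y|$. Each summand on the left
equals $S(\rho_{Y(z)E}\,\|\,\pi\otimes\rho_E)$. We apply
Fact~\ref{fact:h} for $z\notin V_p$, and the bound $2h^2\le2$ for
$z\in V_p$. This yields
$$
n\,\delta(\enc_{t,p})\;\le\;k+2c+\log\frac{q_p}{w_p}.
$$
Now $q_p$ is the probability of the path $p$ when $x$ is obtained by
measuring $\sigma_t$ and $y$ is uniform and independent of it. So
$\sum_pq_p=1$, and $\sum_pw_p\log(q_p/w_p)\le0$ by Jensen's inequality.
Averaging over $p$ gives the claim.
\end{pf}

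\begin{pf}[ (Of Theorem~\ref{thm:pj})]
Theorem~\ref{thm:pj-lb} gives $2c+k\ge n/(36k^2)$. It remains to show
that $c=\Omega(k)$. We have $c\ge1$, because $f_k$ depends on both
inputs, so we may assume that $k$ is large.

Let $m=\lfloor k/8\rfloor$. We embed the inner product modulo two of
$\alpha,\alpha'\in\bits^m$ in $f_k$ by carrying a running sum
$u\in\bits$ along the path. Reserve two vertices $z_0,z_1\ne v_0$ of
parity $0$ and $1$, which both functions fix. Among the other vertices,
Alice uses $2m$ with labels $(i,u)$, where $v_0=(1,0)$. Bob uses $4m$
with labels $(i,u,a)$. There is room for these, as $4m+2\le n$. Alice
maps $(i,u)$ to $(i,u,\alpha_i)$. Bob maps $(i,u,a)$ to
$(i+1,u\oplus a\alpha'_i)$ if $i<m$, and to $z_{u\oplus a\alpha'_m}$ if
$i=m$. After $2m\le k$ steps the path reaches $z_{\alpha\cdot\alpha'}$
and stays there. Inner product needs $\Omega(m)$ qubits even with prior
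entanglement~\cite{CDNT98}, so $c=\Omega(k)$.
\end{pf}

Whether the first term in Theorem~\ref{thm:pj} can be raised to the
classical value $n/k$ remains open.

\end{document}
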